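# An asymptotically exact Kalman filter for bearings-only tracking in scaled-velocity coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ownship turn makes the target state distribution non-Gaussian in both Modified Polar Coordinates (MPC) and Log-Polar Coordinates (LPC). We study Scaled-Velocity Coordinates (SVC): bearing, Cartesian relative velocity divided by range, and inverse range. The target has constant velocity, and $N$ unwrapped bearings with Gaussian errors are taken over a fixed time. For any non-degenerate Gaussian prior in SVC, we prove that the Extended Kalman Filter (EKF) approaches the exact posterior in total variation, in probability, as $N\to\infty$. The convergence is uniform over the measurement times and over all predetermined ownship paths with a given bound on total velocity change, whether or not range is observable. We also classify the coordinate systems in which an accurately observed target of uncertain range remains asymptotically Gaussian through every turn. They are elementary modifications of SVC, and exclude Cartesian coordinates, MPC and LPC. Finally, after one non-radial turn from such a state, the EKF has error $O(N^{-1/2})$ in SVC but error of exact order $N^{-1/3}$ in the three coordinates shared by MPC and LPC. In LPC its range error does not vanish, even if the turn is processed with exact moments.

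## I. Introduction

An ownship listens to a target moving at constant velocity and records a noisy bearing at regular intervals. While the ownship holds its course, the data say nothing about the scale of the encounter. Range becomes observable only through a manoeuvre. Many trackers summarise their knowledge by a single Gaussian distribution, and we ask whether this summary can be correct in suitable coordinates.

Modified Polar Coordinates (MPC) separate range from the three quantities observable on a straight leg [1], [2]. Aidala and Hammel [2] argued that the Extended Kalman Filter (EKF) in MPC is stable and asymptotically unbiased, and compared it with the Cramér–Rao bound by simulation. Log-Polar Coordinates (LPC) achieve the same separation [3]. Xiourouppa, Mikhin, Humphries and Maclean [4] showed that an instant turn destroys Gaussianity in both systems. They computed all post-manoeuvre moments in LPC and proposed using them to judge when the filter can be trusted.

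They also observed that the MPC distribution stays Gaussian *conditionally on bearing*. This is our starting point. It suggests that the weakness of MPC lies in resolving velocity along axes that rotate with the unknown bearing. Using fixed axes instead gives what we call Scaled-Velocity Coordinates (SVC). The change of variables is elementary, and our claim to novelty concerns the theorems about it. Related ideas in robotics are the inverse-depth parametrisation [5] and transformations that make unobservable directions independent of the state [6].

General accuracy results do not settle the choice of coordinates. Small-noise theory for the EKF [7], [8] uses assumptions such as near-linearity, injective observations or small initial errors. The bounds on the distance to the true filter in [9], [10] are small for nearly affine or nearly Gaussian problems, and [11] treats a single filtering step. Here one scalar is measured, the initial error is of order one, and one direction may never become observable.

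The main contribution of this paper is a proof that, for the model of Section II, the ordinary EKF in SVC recovers the entire Bayesian posterior as the number of bearings grows (Section IV). We know of no earlier result of this kind for bearings-only tracking. Section III first shows that SVC are essentially the only coordinates that preserve Gaussianity through turns made while range is uncertain. Section V quantifies what the EKF loses at such a turn in MPC and LPC. Section VI concludes.

## II. Passive Bearings-Only Tracking in Scaled-Velocity Coordinates

### A. Straight Legs and Instant Turns

Identify the plane with $\mathbb C$, taking North real and East imaginary. The target has relative position $Z=re^{i\beta}$ and relative velocity $V$. Put
$$s=1/r,\qquad \rho=\ln r,\qquad w=V/Z=\dot\rho+i\dot\beta .$$
The MPC state is $(\beta,w,s)$ and the LPC state is $(\beta,w,\rho)$. On a straight leg,
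$$\dot\beta=\operatorname{Im}w,\qquad \dot w=-w^2,\qquad \dot\rho=\operatorname{Re}w. \tag{1}$$
An instant turn adds $a\in\mathbb C$ to the ownship velocity. It leaves bearing and range unchanged, and gives
$$w^+=w-sae^{-i\beta}. \tag{2}$$

### B. Scaled-Velocity Coordinates

Let $u=V/r=we^{i\beta}$. The SVC state is $x=(\beta,u,s)\in\mathbb R^4$. We abbreviate $\xi=(\beta,u)$ and $z=(u,s)$. A turn is now the *linear* map
$$T_a(\beta,u,s)=(\beta,u-sa,s), \tag{3}$$
and on a straight leg
$$\dot x=b(x):=\big(\operatorname{Im}w,\;-(\operatorname{Re}w)\,z\big),\qquad w=ue^{-i\beta}. \tag{4}$$
These equations make sense for all real $s$ and preserve its sign. We therefore allow Gaussian priors on $\mathbb R^4$. Corollary 1 below restores the constraint $s>0$.

### C. Measurements and the Filter

At times $t_k=k/N$, $1\le k\le N$, we observe
$$y_k=\beta(t_k)+\sigma\nu_k .$$
Here $\beta$ is unwrapped, $\sigma>0$ is fixed, and the $\nu_k$ are standard normal, independent of each other and of the initial state. The ownship makes a predetermined turn $a_k$ just after $t_k$, for $0\le k<N$, with
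$$\sum_k|a_k|\le L. \tag{5}$$

This covers gradual manoeuvres without approximation. A path whose velocity has total variation at most $L$ produces the same lines of sight as the polygon through its positions at the times $t_k$, and we unwrap the bearing along that polygon. The polygon satisfies (5). The two states at $t_k$ differ by a known map of the form (3).

Write $\theta=(\beta_0,u_0,s_0)$ for the initial state. The solution of (3) and (4) is
$$x(t)=\Big(\arg D_\theta,\ \frac{\dot D_\theta}{|D_\theta|},\ \frac{s_0}{|D_\theta|}\Big),\qquad D_\theta(t)=e^{i\beta_0}+u_0t-s_0W(t), \tag{6}$$
where $W(t)=\sum_{t_j<t}a_j(t-t_j)$ and derivatives are taken from the left. Let $\pi_k$ be the exact conditional distribution of $x_k=x(t_k)$ given $y_1,\dots,y_k$.

The EKF starts from the prior $\mathcal N(m_0,P_0)$. Between measurements, its mean follows the exact motion and its covariance is transported by the Jacobian. At each measurement it applies the Kalman update, and we call the result $\gamma_k=\mathcal N(m_k,P_k)$. Let $\Psi_t$ be the product of the Jacobians used up to time $t$, and let $H_j^{\mathsf T}$ be the first row of $\Psi_{t_j}$. The information form of the filter is
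$$J_t:=\Psi_t^{\mathsf T}P(t)^{-1}\Psi_t=J_0+\sigma^{-2}\sum_{0<t_j\le t}H_jH_j^{\mathsf T}. \tag{7}$$

We write $d$ for total variation distance. If the filter mean reaches zero range, so that $\gamma_k$ is undefined, we set $d(\pi_k,\gamma_k)=1$. Constants $C$ may change from line to line but never depend on $N$. The symbols $O_P$ and $o_P$ denote orders in probability.

## III. Coordinates That Keep the Post-Manoeuvre Distribution Gaussian

A well-observed straight leg generically determines $\xi$ accurately and leaves range uncertain. We model the pre-manoeuvre state by
$$\xi=\bar\xi+\varepsilon\zeta,\qquad \zeta\sim\mathcal N(0,\Sigma),\qquad s\sim p\ \text{ independently}, \tag{8}$$
where $\Sigma\succ0$, the density $p$ is positive and continuous on $(0,\infty)$, and $\varepsilon\to0$.

Let $\mathcal U=I\times\mathbb C\times(0,\infty)$, with $I$ an open interval of bearings. A *coordinate system* is a smooth diffeomorphism $\psi$ from $\mathcal U$ onto an open subset of $\mathbb R^4$. Call $\psi$ *turn-stable* if every $\bar\xi\in I\times\mathbb C$ admits some $\Sigma$ and $p$ with the following property. For every turn $a$, the distribution of $\psi(T_ax)$ under (8) is within $o(1)$ in total variation of a non-degenerate Gaussian conditioned on $\psi(\mathcal U)$. This Gaussian may depend on $\varepsilon$ and $a$. The vanishing probability that $\beta\notin I$ is ignored.

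**Theorem 1 (Classification of turn-stable coordinates).** A coordinate system is turn-stable if and only if, after an invertible affine transformation, it has the form
$$\psi(\beta,z)=\big(\phi(\beta),\;h(\beta)\,z+z_*(\beta)\big), \tag{9}$$
where $\phi$ and $h$ are scalar functions and $z_*$ takes values in $\mathbb R^3$.

The proof is in Appendix A. The only freedom is to relabel the bearing, and to give $(u,s)$ a common scale factor and an offset that depend on bearing. Cartesian coordinates and LPC are excluded because they are not affine in $z$. MPC are affine in $z$, but their derivative $(u,s)\mapsto(e^{-i\beta}u,s)$ is not a scalar multiple of a fixed map.

Turn-stability alone does not make a filter correct, since (4) is non-linear and is linearised $N$ times. We now follow the distribution along the whole track.

## IV. The Distribution Along the Whole Track

### A. Asymptotic Exactness

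**Theorem 2 (Exactness of the EKF in SVC).** In the model of Section II, fix $\sigma$, $L$ and a non-degenerate Gaussian prior in SVC. For every $\alpha>0$ there is a constant $C$ such that, for all $N$ and every ownship path satisfying (5),
$$\mathbb P\Big(\max_{0\le k\le N}d(\pi_k,\gamma_k)>CN^{-1/28}\Big)\le\alpha .$$

The prior need not be narrow, and the ownship may manoeuvre strongly, weakly or not at all. In particular, the filter's confidence ellipsoids have asymptotically correct coverage under the prior. We have not optimised the exponent.

We prepare the proof with three lemmas and a proposition.

### B. The Error of One Prediction

Let $\Delta_k$ be the total variation distance between two distributions at time $t_{k+1}$: the image of $\gamma_k$ under the exact motion, and the EKF prediction. Set $\Delta_k=\infty$ if the prediction is undefined. Hats denote components of the filter mean, and $\omega^2=\operatorname{tr}P_{\xi\xi}$.

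**Lemma 1 (Error on a straight leg).** Whenever the prediction is defined,
$$\Delta_k\le4\int_{t_k}^{t_{k+1}}(1+|\hat z|)^2\,\omega\,\Big(1+\sqrt{P_{\beta\beta}\,\|P^{-1}\|}\Big)\,dt. \tag{10}$$

*Proof.* The turn is linear and causes no error. On the leg, let $\gamma_t$ be the density of $\mathcal N(m(t),P(t))$. Put $\delta x=x-m$ and
$$R(x)=b(x)-b(m)-Db(m)\,\delta x .$$
The density $\gamma_t$ is transported by the affine field $b-R$, so
$$\partial_t\gamma_t+\operatorname{div}(b\gamma_t)=\operatorname{div}(R\gamma_t).$$
The flow $\Phi_t$ of $b$ is a diffeomorphism of the full-measure set $\{\operatorname{Im}w\ne0\}$. Differentiate $\gamma_t(\Phi_tx)\det D\Phi_t(x)$ in time, take absolute values and integrate. This gives
$$\Delta_k\le\tfrac12\int_{t_k}^{t_{k+1}}\mathbb E_{\gamma_t}\big|\operatorname{div}R-\delta x^{\mathsf T}P^{-1}R\big|\,dt. \tag{11}$$

Let $\mu=1+|\hat z|$ and $g=\operatorname{Re}(w-\hat w)$, so that $|g|\le\mu|\delta\xi|$. The remainder after linearising $w$ is
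$$w_2=e^{-i\hat\beta}\big[\delta u\,(e^{-i\delta\beta}-1)+\hat u\,(e^{-i\delta\beta}-1+i\delta\beta)\big],$$
and $|w_2|\le\mu|\delta\beta||\delta\xi|$. Substitution in (4) yields
$$R=-g\,\delta x+R',\qquad R'=\big(\operatorname{Im}w_2+g\,\delta\beta,\;-(\operatorname{Re}w_2)\hat z\big), \tag{12}$$
with $|R'|\le2\mu^2|\delta\beta||\delta\xi|$. Also $\operatorname{div}b=-5\operatorname{Re}w$, so $\operatorname{div}R=-5g$.

The variable $Q=\delta x^{\mathsf T}P^{-1}\delta x$ is $\chi^2_4$, and the absolute value in (11) is at most
$$|g|\,|Q-5|+\|P^{-1}\|^{1/2}Q^{1/2}|R'| .$$
We have $\mathbb E(Q-5)^2=9$, $\mathbb EQ=4$ and $\mathbb E[\delta\beta^2|\delta\xi|^2]\le3P_{\beta\beta}\omega^2$. The Cauchy–Schwarz inequality gives (10). ∎

Equation (12) explains why SVC work. The leading non-linear term is parallel to the error itself, so it stays small relative to the covariance ellipsoid, however elongated that is. Every other term contains the error in the measured coordinate $\beta$. The range variance does not need to be small.

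### C. Accumulation of Errors

We add the prediction errors by the standard telescoping argument for Markov kernels, applied jointly to the state and the data. Put $S_k=\sum_{j<k}\Delta_j$.

**Lemma 2 (Accumulation).** For all $\delta,\lambda>0$,
$$\mathbb P\big(\text{there is }k\le N\text{ with }S_k\le\delta\text{ and }d(\pi_k,\gamma_k)>\lambda\big)\le2\delta/\lambda .$$

*Proof.* Let $\tau$ be the first $k<N$ with $d(\pi_k,\gamma_k)>\lambda$ or $S_{k+1}>\delta$, and let $\tau=N$ if there is none. This is a stopping time of the data, and $S_\tau\le\delta$. On the event in the statement, $d(\pi_\tau,\gamma_\tau)>\lambda$.

Under a second probability $\mathbb Q$, draw each measurement from the filter's own predictive distribution. Let $\mathbb P_k$ be the true joint law of the data up to $\tau\wedge k$ and the state at that time. Let $\mathbb Q_k$ be the corresponding law with data from $\mathbb Q$ and state drawn from $\gamma_{\tau\wedge k}$.

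Let $\mathsf K_k$ be the kernel that does nothing on $\{\tau\le k\}$, and otherwise advances the state exactly and appends a measurement. Then $\mathbb P_{k+1}=\mathbb P_k\mathsf K_k$. The measurement is linear, so the Kalman update is exact conditioning of the predicted Gaussian. Hence
$$d(\mathbb Q_k\mathsf K_k,\mathbb Q_{k+1})\le\mathbb E_{\mathbb Q}[\Delta_k1_{\tau>k}].$$
Kernels contract $d$, so $d(\mathbb P_N,\mathbb Q_N)\le\mathbb E_{\mathbb Q}S_\tau\le\delta$. The data marginals are then also within $\delta$. The triangle inequality gives $\mathbb E\,d(\pi_\tau,\gamma_\tau)\le2\delta$, and Markov's inequality completes the proof. ∎

It now suffices to find *some* estimator of $\xi$ that is moderately accurate at most times.

**Proposition 1 (From estimation to exactness).** Assume (5) and $(KN)^{-1}I\preceq P_0\preceq KI$. Let $\mathcal G$ be a set of initial states, of prior probability at least $1-\alpha$, on which $|x_k|\le K$ for all $k$. Suppose estimators $\xi_k^*(y_1,\dots,y_k)$ satisfy
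$$\frac1N\sum_{k<N}\mathbb E\big[|\xi_k^*-\xi_k|^2\,1_{\theta\in\mathcal G}\big]\le\mathcal E,\qquad \mathcal E\ge1/N .$$
Then, for $N\ge2$ and with probability at least $1-12\alpha$,
$$\max_kd(\pi_k,\gamma_k)\le C\sqrt{\mathcal E\log N},$$
where $C$ depends only on $K,L,\sigma,\alpha$.

*Proof.* We may assume that $N$ is large. Define
$$\varrho_k^2=\mathbb E\big[|\xi_k^*-\xi_k|^21_{\theta\in\mathcal G}\mid y_1,\dots,y_k\big].$$
By the inequalities of Doob and Markov, with probability at least $1-11\alpha$,
$$\max_k\mathbb P(\theta\notin\mathcal G\mid y_1,\dots,y_k)\le\tfrac1{10},\qquad \frac1N\sum_{k<N}\varrho_k^2\le\frac{\mathcal E}{\alpha}. \tag{13}$$

Assume (13), and suppose that $d(\pi_j,\gamma_j)\le1/4$ for all $j<k$. Each such $\gamma_j$ gives probability greater than $1/2$ to each of the sets $\{|x|\le K\}$ and $\{|\xi-\xi_j^*|\le4\varrho_j\}$. Since $\gamma_j$ is Gaussian, it follows that $|m_j|\le K$ and $\omega_j\le C\varrho_j$.

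The predictions up to $t_k$ are therefore defined and bounded, and (5) gives $\|\Psi_t^{\pm1}\|\le C$. By (7), $\|P\|\le C$ and $\|P^{-1}\|\le CN$. During step $j$ we thus have
$$\omega\le C(\varrho_j+|a_j|+1/N),\qquad P_{\beta\beta}^{1/2}\le P_{j,\beta\beta}^{1/2}+C/N .$$

We control the bearing variances by a determinant argument familiar from least squares [12]. Let $v_j$ be the predicted bearing variance at $t_j$ divided by $\sigma^2$. Then
$$\frac{P_{j,\beta\beta}}{\sigma^2}=\frac{v_j}{1+v_j}\le\log(1+v_j)=\log\frac{\det J_{t_j}}{\det J_{t_{j-1}}}.$$
Hence $\sum_{j<k}P_{j,\beta\beta}\le C\log N$. Lemma 1 and Cauchy–Schwarz give
$$S_k\le\frac CN\sum_{j<k}\Big(\varrho_j+|a_j|+\frac1N\Big)\Big(1+\sqrt{NP_{j,\beta\beta}}\Big)\le C_1\sqrt{\mathcal E\log N}=:\delta .$$

Take $\lambda=2\delta/\alpha$. If $\lambda>1/4$, the conclusion holds trivially with a larger $C$. Otherwise, on (13), the first $k$ with $d(\pi_k,\gamma_k)>\lambda$ must have $S_k\le\delta$. By Lemma 2, such a $k$ exists with probability at most $\alpha$. ∎

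### D. Observability for Every Ownship Path

Range may be unobservable, but $\xi$ can be recovered for most targets, whatever predetermined path the ownship follows. Let
$$\mathcal G_K=\Big\{\theta:\ |\theta|\le K,\ \min_{[0,1]}|D_\theta|\ge1/K\Big\}.$$
On this compact set, (6) shows that $x(t)$ and $\dot\beta(t)$ are bounded in terms of $K$ and $L$.

**Lemma 3 (Uniform observability).** Fix a non-degenerate Gaussian prior. The following statements hold uniformly over paths satisfying (5).

1. $\mathbb P(\theta\notin\mathcal G_K)\to0$ as $K\to\infty$.
2. For each $K$ and $t\in(0,1]$ there is a function $\varphi_t(\theta)\ge0$ such that
$$\mathbb P(\theta\in\mathcal G_K,\ \varphi_t(\theta)\le\lambda)\le C(\lambda/t^2)^{1/3}\quad\text{for all }\lambda>0. \tag{14}$$
If the bearings of $\theta,\theta'\in\mathcal G_K$ differ by at most $\eta$ on $[0,t]$, then for $0<\ell\le t$,
$$|\xi_\theta(t)-\xi_{\theta'}(t)|\le\frac{C\eta}{\ell^{3/2}\varphi_t(\theta)}+CA_\ell(t),\qquad A_\ell(t)=\sum_{t-\ell<t_j<t}|a_j|. \tag{15}$$

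Here $C$ depends only on $K$, $L$ and the prior. The proof is in Appendix B.

*Proof of Theorem 2.* Choose $\mathcal G=\mathcal G_K$ with probability at least $1-\alpha/12$, and let $n=\lceil N^{2/3}\rceil$. For $k\ge n$ and a candidate $\theta'$, average the residuals $y_j-\beta_{\theta'}(t_j)$ over each window of $n$ consecutive indices in $\{1,\dots,k\}$. Let $\theta_k^*\in\mathcal G$ be a measurable minimiser of the largest absolute average. For $k<n$, take any fixed point of $\mathcal G$.

With probability at least $1-2/N$, all window averages of the noise are at most $2\sigma\sqrt{\log N/n}$ in absolute value. Bearings are uniformly Lipschitz in time on $\mathcal G$. On this event, for $\theta\in\mathcal G$ and $k\ge n$, we therefore have
$$\sup_{[0,t_k]}|\beta_{\theta_k^*}-\beta_\theta|\le\eta:=CN^{-1/3}\sqrt{\log N}. \tag{16}$$

Set $\xi_k^*=\xi_{\theta_k^*}(t_k)$ and $\ell=\eta^{2/9}$. Integrating (14) gives
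$$\mathbb E\big[\min(1,\lambda^2/\varphi_t^2)\,1_{\theta\in\mathcal G}\big]\le C(\lambda/t^2)^{1/3}.$$
The estimation error is bounded on $\mathcal G$, so for $t_k\ge\ell$, inequality (15) yields
$$\mathbb E\big[|\xi_k^*-\xi_k|^21_{\theta\in\mathcal G}\big]\le C\big(\eta^{1/3}\ell^{-1/2}t_k^{-2/3}+A_\ell(t_k)+1/N\big).$$
Each turn is counted in at most $N\ell$ of the sums $A_\ell(t_k)$, so their average is at most $L\ell$. The times $t_k<\ell$ contribute at most $C\ell$.

Proposition 1 thus applies, with $\alpha/12$ in place of $\alpha$ and a larger $K$, and with
$$\mathcal E=C(\eta^{1/3}\ell^{-1/2}+\ell)\le C\eta^{2/9}.$$
Finally, $\sqrt{\mathcal E\log N}\le CN^{-1/27}(\log N)^{5/9}\le CN^{-1/28}$. ∎

### E. Non-Gaussian Priors

The same run of the filter also serves other priors. Examples are the Gaussian conditioned on $s>0$, and any bounded density with compact support.

**Corollary 1 (Other priors).** Let the true prior have a bounded density $f$ with respect to $\mathcal N(m_0,P_0)$, and let $\pi_k^f$ be its exact posterior. Let $\gamma_k^f$ be proportional to $f(\theta_k(x))\gamma_k(dx)$, where $\theta_k(x)$ is the initial state leading to $x$ at time $t_k$. Under the true prior,
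$$\max_kd(\pi_k^f,\gamma_k^f)=O_P(N^{-1/28}),$$
uniformly over paths satisfying (5).

*Proof.* Let $M=\sup f$. The variable $\Lambda_k=\mathbb E[f(\theta)\mid y_1,\dots,y_k]$ is the likelihood ratio of the data under the two priors. Since $\pi_k^f$ is the same reweighting of $\pi_k$,
$$d(\pi_k^f,\gamma_k^f)\le2M\,d(\pi_k,\gamma_k)/\Lambda_k .$$
Stopping when $\Lambda_k$ first falls to $\delta$ or below gives $\mathbb P^f(\min_k\Lambda_k\le\delta)\le\delta$. Theorem 2 transfers to $\mathbb P^f$ because $\mathbb P^f\le M\mathbb P$. ∎

## V. Application to a Single Ownship Turn

We now compare the three coordinate systems at the first turn. The ownship turns by $a$ at time $0$ and then holds its course. As in [4], the pre-manoeuvre state is Gaussian in the filter's own coordinates, and the filter starts from this correct distribution. Its mean is fixed, with bearing $\bar\beta$, and its covariance is
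$$\operatorname{diag}(0,0,0,v)+\Sigma/N,\qquad v>0,\quad\Sigma\succ0. \tag{17}$$
This models a well-observed first leg that has left range uncertain.

In MPC and LPC we allow two treatments of the turn: linearisation, or the exact post-manoeuvre mean and covariance, as proposed for LPC in [4]. The following straight leg is always processed by the EKF, whereas [4] uses the unscented filter there.

**Theorem 3 (Accuracy after one turn).** Assume (17), and assume that the turn is not radial, that is, $\kappa=ae^{-i\bar\beta}$ is not real.

1. In SVC, $\max_kd(\pi_k,\gamma_k)=O_P(N^{-1/6}\log N)$ and $|x_N-m_N|=O_P(N^{-1/2})$.
2. In MPC and LPC, with either treatment of the turn, let $e$ be the final error in $(\beta,\dot\beta,\dot\rho)$. Both $N^{1/3}|e|$ and its reciprocal are bounded in probability. The reported covariance of these three variables is $O_P(1/N)$.
3. In LPC, let $X$ be the initial deviation of $\rho$ from its mean. Up to $o_P(1)$, the final error $\rho-\hat\rho$ equals
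$$X+e^{-X}-1$$
if the turn is linearised, and
$$X+\frac{v}{e^v-1}\big(e^{-X-v/2}-1\big)$$
if exact moments are used.

The proof is in Appendix C. The mechanism behind part 2 is as follows. After the turn, $w$ has an error of order one along $\kappa$, and the bearings need a time of order $N^{-1/3}$ to resolve it. During that time the neglected term $-(w-\hat w)^2$ points steadily along $-\kappa^2$. It creates an error of order $N^{-1/3}$ *across* $\kappa$, where the filter believes itself accurate to order $N^{-1/2}$.

The normalised estimation error squared of these three variables therefore diverges like $N^{1/3}$. In SVC, part 1 shows that the same statistic for the full state converges to its nominal $\chi^2_4$ distribution.

With exact moments, the limiting log-range error in part 3 has mean zero and variance $v-v^2/(e^v-1)>0$. Taking more bearings on the leg cannot remove it. This agrees qualitatively with the simulations in [4], where the range error grows with the initial range variance.

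## VI. Conclusions and Future Work

For a constant-velocity target observed frequently over a fixed time, a four-state EKF in SVC is asymptotically the exact Bayesian filter. This holds uniformly over predetermined ownship paths with bounded total velocity change. The non-Gaussianity identified in [4] can thus be removed, in this limit, by a change of coordinates. Theorem 1 describes all coordinate systems that remove it at a turn, and Theorem 3 shows that the EKF in MPC or LPC misses the attainable rate of convergence.

The results are asymptotic, and we have not measured the gain at practical sample sizes. We have not treated process noise, manoeuvres chosen from the data, or unscented propagation on straight legs. Process noise is the most interesting of these, because it enters $u$ multiplied by the unknown $s$. Splitting the distribution in that one variable, for example by the method of [14], may then be needed.

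## Appendix A. Proof of Theorem 1

Write $\psi_a=\psi\circ T_a$.

**1. Necessity.** Fix $\bar\xi$ and $a$. Pull the approximating Gaussian back to the variables $(\zeta,s)$ of (8). Its density is
$$f_\varepsilon(\zeta,s)=\big(e^{-q_\varepsilon\circ\psi_a}\,|\det D\psi_a|\big)(\bar\xi+\varepsilon\zeta,s),$$
where $q_\varepsilon$ is a quadratic polynomial that absorbs all constants. By assumption, $f_\varepsilon\to\mathcal N(\zeta;0,\Sigma)\,p(s)$ in $L^1$.

By Fubini's theorem, along a subsequence and for almost every $s$, we have
$$f_\varepsilon(\zeta,s+\varepsilon\zeta')\to\mathcal N(\zeta;0,\Sigma)\,p(s)$$
in $L^1$ of the unit ball in $(\zeta,\zeta')$. Fix such an $s$ and put $x=(\bar\xi,s)$. The change of variables
$$y=\varepsilon^{-1}\big[\psi_a(x+\varepsilon(\zeta,\zeta'))-\psi_a(x)\big]$$
converges in $C^1$ to the invertible linear map $D\psi_a(x)$. Taking logarithms, we find that the quadratics $y\mapsto q_\varepsilon(\psi_a(x)+\varepsilon y)$ converge in measure on a ball. Their coefficients therefore converge.

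In particular, $\varepsilon^2\nabla^2q_\varepsilon$ tends to a matrix $S$, which does not depend on $s$, and
$$D\psi_a(\bar\xi,s)^{\mathsf T}S\,D\psi_a(\bar\xi,s)=\operatorname{diag}(\Sigma^{-1},0). \tag{18}$$
By continuity, (18) holds for all $s>0$. Thus $S\succeq0$ has rank three, and $\partial_s\psi_a(\bar\xi,s)$ always lies in its kernel.

Since $\bar\xi$ was arbitrary, we can write
$$\psi_a(\xi,s)=\psi_a(\xi,1)+\tau(\xi,s)\,n(\xi),\qquad n(\xi)=\partial_s\psi_a(\xi,1),$$
with $\tau$ smooth and strictly increasing in $s$. At $\bar\xi$ we have $Sn=0$, so (18) gives
$$(A+\tau\,Dn)^{\mathsf T}S\,(A+\tau\,Dn)=\Sigma^{-1},\qquad A=\partial_\xi\psi_a(\bar\xi,1),$$
for an interval of values of $\tau$. The coefficient of $\tau^2$ must vanish, so the columns of $Dn$ are parallel to $n$. This holds at every $\bar\xi$. Hence the direction of $n$ depends only on $a$.

We have shown that the direction of $\partial_z\psi(x)(-a,1)$ is independent of $x\in\mathcal U$. Let $M$ be the injective map $\partial_z\psi$ at one point. The vectors $(-a,1)$ span $\mathbb R^3$, so $\partial_z\psi(x)=MG(x)$ for some $3\times3$ matrix $G(x)$. Every $(-a,1)$ is an eigenvector of $G(x)$, which forces $G(x)=h(x)I$.

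Equality of mixed derivatives gives $(\partial_{z_i}h)M_j=(\partial_{z_j}h)M_i$ for the linearly independent columns $M_i$ of $M$. So $h$ depends only on $\beta$, and $\psi-h(\beta)Mz$ is a function of $\beta$ alone. Choosing linear coordinates in which $Mz=(0,z)$ gives (9).

**2. Sufficiency.** In a coordinate system of the form (9), neither $\phi'$ nor $h$ vanishes. The same formula extends $\psi$ injectively to all real $s$, and
$$\psi_a(\xi,s)=F(\xi)+s\,h(\beta)\,(0,-a,1),\qquad F(\xi)=\psi(\xi,0).$$
Let $\Lambda$ be the affine linearisation of $\psi_a$ at $(\bar\xi,0)$. Then
$$\Lambda^{-1}\psi_a(\xi,s)=\big(\xi,\ s\,h(\beta)/h(\bar\beta)\big)+O(|\xi-\bar\xi|^2).$$
In the variables $(\zeta,s)$, this map tends to the identity in $C^1$ on compact sets. If $s\sim\mathcal N(0,1)$, the distribution of $\psi_a(\xi,s)$ is therefore within $o(1)$ of the Gaussian distribution of $\Lambda(\xi,s)$. Condition both on $\psi(\mathcal U)$, whose probability tends to $1/2$. This proves turn-stability, with any $\Sigma$ and a half-normal $p$. ∎

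## Appendix B. Proof of Lemma 3

**1. Close approaches.** On $\{|\theta|\le K_0\}$ we have $|\dot D_\theta|\le K_0(1+L)$. Hence $|D_\theta|\ge1/2$ up to a time $t_*>0$ depending only on $K_0$ and $L$.

Suppose $|D_\theta(t)|\le\delta$ at some later time. Then $u_0$ lies within $\delta/t_*$ of the curve
$$t\mapsto\big(s_0W(t)-e^{i\beta_0}\big)/t,\qquad t_*\le t\le1 .$$
This curve has bounded length, so the neighbourhood has area at most $C\delta$. The prior density is bounded, so the event has probability at most $C\delta$. Choose $K_0$ large and then $\delta$ small.

**2. Definition of $\varphi_t$ and proof of (15).** Write $[F,G]=\operatorname{Im}(\bar FG)$. We work in $L^2(0,1)$ with variable $\tau$ and real scalars. Choose a complex-valued unit vector $\Omega=\Omega_1+i\Omega_2$, orthogonal to $\tau$ and $i\tau$, such that $W(t\tau)$ lies in
$$\mathcal V=\operatorname{span}(\tau,i\tau,\Omega).$$
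Let $\varphi_t(\theta)$ be the smallest singular value of the map $G\mapsto[D_\theta(t\tau),G(\tau)]$ on $\mathcal V$. On $\mathcal G_K$, all three singular values are at most $C$.

For $\theta,\theta'$ as in the lemma, put
$$G=D_{\theta'}-D_\theta-(e^{i\beta_0'}-e^{i\beta_0}).$$
Then $G(t\tau)\in\mathcal V$. Since $[D_\theta,D_{\theta'}]=|D_\theta||D_{\theta'}|\sin(\beta_{\theta'}-\beta_\theta)$, we have $|[D_\theta,G]|\le C\eta$ on $[0,t]$. Thus $\|G\|_{L^2(0,t)}\le C\eta/\varphi_t$.

On $[t-\ell,t]$, the function $G$ differs from its left tangent at $t$ by at most $C\ell A_\ell(t)$. Equivalence of norms on affine functions gives
$$|G(t)|+\ell\,|\dot G(t)|\le C\ell^{-1/2}\eta/\varphi_t+C\ell A_\ell(t).$$
Together with (6), this proves (15).

**3. Proof of (14).** For $(e,u,s)\in\mathbb C^2\times\mathbb R$, let $\Gamma(e,u,s)$ be the Gram determinant of the three functions
$$[e+ut\tau-sW(t\tau),\,G],\qquad G=\sqrt3\,\tau,\ \ \sqrt3\,i\tau,\ \ \Omega .$$
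It is a homogeneous polynomial of degree six on $\mathbb R^5$. On $\mathcal G_K$ it satisfies $\Gamma(e^{i\beta_0},u_0,s_0)\le C\varphi_t^2$.

We first show that $\Gamma$ cannot be small everywhere. Let $\Pi$ be the projection onto the orthogonal complement of $\operatorname{span}(\tau,\tau^2)$. At $s=0$, the first two functions lie in that span, and
$$\Gamma(e,u,0)=c_0\,t^2\,[e,u]^2\,\big\|\Pi[e+ut\tau,\Omega]\big\|^2$$
for an absolute constant $c_0>0$. Let $\delta$ be the largest value of the last norm over the four pairs $(e,u)=(1,\pm i),(i,\pm1)$. Taking sums and differences gives
$$\|\Pi\Omega_j\|\le\delta,\qquad \|\Pi(\tau\Omega_j)\|\le\delta/t,\qquad j=1,2 .$$
Because $\Omega_j\perp\tau$, we can write $\Omega_j=c_j(\tau^2-\tfrac34\tau)+\Pi\Omega_j$. Multiplying by $\tau$ and applying $\Pi$ gives $|c_j|\,\|\Pi\tau^3\|\le2\delta/t$. Hence $1=\|\Omega\|\le C\delta/t$, and $\Gamma\ge t^4/C$ at one of the four points.

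The multivariate Remez inequality [13] states the following. If $q$ is a real polynomial of degree at most $k$, $B\subset\mathbb R^n$ is a convex body, and $E\subset B$ has positive measure, then
$$\sup_B|q|\le\big(4n|B|/|E|\big)^k\sup_E|q| .$$
In any fixed ball containing the four points, the set $\{\Gamma\le C\lambda^2\}$ therefore has volume at most $C(\lambda^2/t^4)^{1/6}$.

Finally, let $U$ be uniform on $[1,2]$ and independent of $\theta$. Restricted to $|\theta|\le K$, the vector $U\cdot(e^{i\beta_0},u_0,s_0)$ has bounded density and bounded support in $\mathbb R^5$. Multiplication by $U$ increases $\Gamma$ by a factor of at most $64$. This proves (14). ∎

## Appendix C. Proof of Theorem 3

When the first three pre-manoeuvre coordinates equal their means,
$$D_\theta(t)=e^{i\bar\beta}\big(1+t(\bar w-s_0\kappa)\big),$$
where $\bar w$ is the corresponding value of $w$. Since $\operatorname{Im}\kappa\ne0$, this can vanish for at most one value of $s_0$. For large $K$ and $N$, the set
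$$\mathcal G=\mathcal G_K\cap\{|\xi_0-\bar\xi|\le KN^{-1/2}\}$$
therefore has probability as close to one as we wish, under each of the three priors. We work on $\mathcal G$, and constants may depend on $K$.

### 1. The SVC Filter

At $\xi_0=\bar\xi$ we have $\partial\beta(t)/\partial s_0=-t\operatorname{Im}\kappa+O(t^2)$ for small $t$, uniformly in $|s_0|\le K$. On some fixed interval $(0,t_*]$, this derivative has constant sign and absolute value at least $t/C$. Varying $\xi_0$ within $\mathcal G$ changes the bearing there by $O(N^{-1/2})$. Also, $x(t)$ is Lipschitz in $\theta$ on $\mathcal G$.

The estimator in (16), constructed on this $\mathcal G$, thus satisfies $|\xi_k^*-\xi_k|\le C\min(1,\eta/t_k)$ outside an event of probability $2/N$. Proposition 1 applies with $\mathcal E=C\eta$ and gives the first claim.

The average of the $y_j$ over $t_j\le t_*$ equals a known function of $s_0$ up to $O_P(N^{-1/2})$. The derivative of this function is bounded away from zero. Inverting it gives an estimator of $x_N$ with error $O_P(N^{-1/2})$.

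With probability close to one, $\pi_N$ then gives mass at least $9/10$ to a ball of radius $CN^{-1/2}$ about this estimator, and $x_N$ lies in that ball. By the first claim, $\gamma_N$ gives the ball mass greater than $1/2$. It therefore contains $m_N$ as well.

### 2. The MPC and LPC Filters

On a straight leg, the $(\beta,w)$ marginal of either filter is itself the EKF for the first two equations of (1). In this part, all vectors and matrices, including those of (7), refer to this marginal. Time $0$ means just after the turn. We use the real coordinates $(\beta,w_\parallel,w_\perp)$ defined by $w=\kappa(w_\parallel+iw_\perp)$, and $e(t)$ is the true state minus the estimate.

*Initial conditions.* Let $\delta\beta,\delta w$ be the pre-manoeuvre deviations from the mean. By (2), up to additive constants and errors $O(1/N)$ in every $L^p$ with $p<\infty$,
$$w_\parallel^+=\operatorname{Re}(\delta w/\kappa)-s,\qquad w_\perp^+=\operatorname{Im}(\delta w/\kappa)+s\,\delta\beta. \tag{19}$$
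By (17), $\sqrt N(\delta\beta,\delta w)$ is a non-degenerate Gaussian vector, asymptotically independent of $s$. Put
$$n_t=1+Nt^3,\qquad E_t=\operatorname{diag}\big(\sqrt N,\sqrt{n_t},\sqrt N\big).$$
For both treatments of the turn, it follows that:

- $E_0P(0)E_0$ has a positive definite limit;
- $E_0e(0)=O_P(1)$;
- $e_\parallel(0)$ has a limiting distribution without atoms.

*Error equation.* The linearisation remainder of (1) is exactly $R=(0,-e_w^2)$, where $e_w=w-\hat w$. The accumulated Jacobian is
$$\Psi_t(\delta\beta,\delta w)=\big(\delta\beta+\operatorname{Im}(\chi_t\,\delta w),\ \dot\chi_t\,\delta w\big),\qquad \chi_t=\int_0^t\exp\Big(-2\int_0^\tau\hat w\Big)d\tau .$$
Let $f(t)=\Psi_t^{-1}e(t)$. Between updates, $\dot f=\Psi_t^{-1}R$. At an update, $J_tf$ jumps by $-H_j\nu_j/\sigma$. Hence
$$J_tf(t)=M_t+\int_0^tJ_\tau\Psi_\tau^{-1}R(\tau)\,d\tau,\qquad M_t=J_0e(0)-\frac1\sigma\sum_{0<t_j\le t}H_j\nu_j. \tag{20}$$

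Let $I_t=\int_0^t|e_w|^2$, and let $T$ be the first time at which $I_t=N^{-1/4}$, or $1$ if this is earlier. For $t\le T$ we have $\int_0^t|\hat w|\le C(t+I_t)$. The filter is therefore defined up to $T$, and
$$\|\Psi_t^{\pm1}-I\|\le C(t+I_t),\qquad |\chi_t-t|\le Ct(t+I_t). \tag{21}$$

*Information.* For a vector $y$,
$$H_j^{\mathsf T}y=y_\beta+\operatorname{Im}(\kappa\chi_{t_j})\,y_\parallel+\operatorname{Re}(\kappa\chi_{t_j})\,y_\perp .$$
By (21), for $t_j$ below a small fixed constant and $N$ large,
$$t_j^2y_\parallel^2\le C\big((H_j^{\mathsf T}y)^2+y_\beta^2+y_\perp^2\big).$$
Summing, and using $J_0\succeq E_0^2/C$, we obtain
$$J_t\succeq E_t^2/C\qquad(t\le T). \tag{22}$$
Also $\|J_t\|\le CN$ and $\|J_t-J_0\|\le CNt$.

*The noise term.* The sum in $M_t$, stopped at $T$, is a martingale. Its $\beta$ and $\perp$ components have variance at most $CN$, and its $\parallel$ component has variance at most $Cn_t$. Apply Doob's inequality on the intervals where $2^l\le n_t<2^{l+1}$, and sum over $l$. This gives a random variable $Y=O_P(1)$ with
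$$|E_t^{-1}M_t|\le Yn_t^{1/12}\qquad(t\le T).$$
By (22), $|E_tJ_t^{-1}M_t|\le CYn_t^{1/12}$.

*The non-linear term.* For $\tau\le t\le T$, put $y=\Psi_\tau^{-1}R(\tau)$. Then
$$J_t^{-1}J_\tau y=y-\sigma^{-2}J_t^{-1}\sum_{\tau<t_j\le t}H_j\,(H_j^{\mathsf T}y).$$
Since $R$ has no bearing component, $|H_j^{\mathsf T}y|\le Ct|R(\tau)|$. Moreover $|E_t^{-1}H_j|\le C(Nt)^{-1/2}$ and $\|E_t^{-1}\|\le Cn_t^{-1/2}$. The sum has at most $Nt$ terms, so (22) gives
$$|J_t^{-1}J_\tau y|\le C\big(1+\sqrt{Nt^3/n_t}\big)|R(\tau)|\le C|R(\tau)| .$$

*Upper bound.* Substituting these estimates in (20), we find for $t\le T$ that
$$|f(t)|\le CYn_t^{-5/12}+CI_t,\qquad |f_\perp(t)|\le CYN^{-5/12}+CI_t. \tag{23}$$
Squaring and integrating the first inequality gives $I_T\le CY^2N^{-1/3}+CI_T^2$. The last term can be absorbed because $I_T\le N^{-1/4}$. Thus $T=1$ with probability tending to one, and $I_1=O_P(N^{-1/3})$.

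By (23), $|e(1)|=O_P(N^{-1/3})$. By (22), $P(1)=O_P(1/N)$.

*Lower bound.* Let $S=\int_0^1f_\parallel^2\,dt$. From (23),
$$\int_0^1(t+I_t)|f|^2\,dt=O_P(N^{-2/3}),\qquad \int_0^1|f||f_\perp|\,dt=O_P(N^{-1/2}).$$
From (21),
$$e_w^2=\kappa^2f_\parallel^2+O\big((t+I_t)|f|^2+|f||f_\perp|\big),\qquad J_t\Psi_t^{-1}=J_0+O\big(N(t+I_t)\big).$$
Since $M_1=O_P(\sqrt N)$, equation (20) becomes
$$J_1f(1)=-S\,J_0q+O_P(\sqrt N),$$
where $q=(0,\operatorname{Re}\kappa,\operatorname{Im}\kappa)$ represents $(0,\kappa^2)$. Its $\perp$ component is non-zero, so $q^{\mathsf T}J_0q\ge N/C$ and $|J_0q|\ge N/C$. Using $\|J_1\|\le CN$, we conclude that
$$|e(1)|\ge S/C-O_P(N^{-1/2}). \tag{24}$$

It remains to bound $S$ from below. By (20) and the estimate of the non-linear term,
$$f(t)-f(0)=-J_t^{-1}\sum_{0<t_j\le t}H_j\big(\sigma^{-1}\nu_j+\sigma^{-2}H_j^{\mathsf T}f(0)\big)+O(I_t).$$
For $t\le\delta N^{-1/3}$ we have $\sum_{t_j\le t}|E_0^{-1}H_j|^2\le C\delta^3+o(1)$. Also $|J_t^{-1}y|\le C|E_0^{-1}y|$ for every $y$, and $E_0f(0)=O_P(1)$. Doob's inequality now shows that
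$$\sup_{t\le\delta N^{-1/3}}|f(t)-f(0)|\to0$$
in probability, as $N\to\infty$ and then $\delta\to0$.

The limiting distribution of $f_\parallel(0)$ has no atom at zero. Hence, for small $\delta$ and large $N$, we have $S\ge\delta N^{-1/3}f_\parallel(0)^2/4$ with probability close to one. Thus $1/(N^{1/3}S)=O_P(1)$, and (24) proves part 2.

### 3. The Range Error in LPC

Let $B_t$ be the row of regression coefficients of $\rho$ on $(\beta,w_\parallel,w_\perp)$ in the filter's Gaussian. Define
$$\zeta_t=\rho-\hat\rho-B_te(t).$$

By (17), $(\delta\beta,\delta w)$ equals $O(1/N)X$ plus a centred Gaussian vector of size $N^{-1/2}$ that is independent of $X$. It follows from (19) that the covariances of $\rho$ and $w_\parallel^+$ with $\beta$ and $w_\perp^+$ are all $O(1/N)$. The same is true after linearisation. The normal equations then show that $B_0$ is bounded, and that its $\parallel$ entry is asymptotic to the regression coefficient of $\rho$ on $w_\parallel^+$ alone.

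With linearisation, this coefficient tends to $e^{\bar\rho}$, where $\bar\rho$ is the prior mean of $\rho$. In this case
$$e_\parallel(0)=-e^{-\bar\rho}(e^{-X}-1)+o_P(1).$$
With exact moments, put $\bar s=e^{-\bar\rho+v/2}$. Then $\operatorname{Cov}(\rho,s)\to-v\bar s$ and $\operatorname{Var}s\to\bar s^2(e^v-1)$. The coefficient tends to $v/(\bar s(e^v-1))$, and
$$e_\parallel(0)=-\bar s\,(e^{-X-v/2}-1)+o_P(1).$$
In each case, $\zeta_0$ equals the expression in the theorem up to $o_P(1)$.

A bearing update does not change the filter's conditional distribution of $\rho$ given $(\beta,w)$. It therefore changes neither $B_t$ nor $\zeta_t$. Between updates, $\dot\rho=G(\beta,w)$ for the linear functional $G=\operatorname{Re}w$, so
$$\frac{d}{dt}(B_t\Psi_t)=G\Psi_t,\qquad \dot\zeta_t=-B_tR(t).$$
Thus $B_t$ stays bounded and $|\zeta_1-\zeta_0|\le CI_1$. By part 2, the final log-range error is
$$\zeta_1+B_1e(1)=\zeta_0+O_P(N^{-1/3}).$$
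This proves part 3. ∎
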